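\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^{\mathrm{T}}}

\begin{document}
\title{Randomized MRAC of Matched MIMO Systems under Bounded Measurable Switching: Exponential Tracking with Finite Excess Control Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study model reference adaptive control of multi-input-multi-output (MIMO) plants that satisfy the matching conditions and whose unknown parameters are arbitrary bounded measurable functions of time. The bounds are unknown, there is no dwell time, and the control matrix may change its sign, rank and range. The state is measured exactly, and the parameters do not react to the controller's random numbers. With no excitation assumption, a randomized controller almost surely 1) keeps the state within a prescribed, exponentially shrinking distance of the ideal trajectory, and 2) exceeds the effort $\int\|u\|dt$ of the ideal known-parameter law by at most a finite amount that does not depend on the horizon. For analytic, linearly independent basis functions, an accompanying estimator converges exponentially and element-wise monotonically from the start of every interval on which the plant is constant and controllable. The input is bounded if the parameters and the reference are uniformly piecewise Lipschitz with a dwell time, but in general it contains tall pulses. Both pulses and randomization are proved to be unavoidable for controllers whose input has locally bounded variation under all measurable switching.
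\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} model reference adaptive control (MRAC) system should make an uncertain plant behave as it would under the ideal law computed from its true parameters. This is especially difficult when the control matrix $B$ is unknown and changes at unknown instants, because an input that was helpful a moment ago may now be harmful.

Glushchenko and Lastochkin \cite{GL} treated this problem for MIMO plants with a matched nonlinearity and piecewise constant parameters. Their Theorem 1 states that, after an excitation period following each switch, the tracking and parameter errors decay exponentially until the next switch, and every entry of the parameter error is monotone. It assumes \emph{i}) a dwell time and bounded parameter jumps, \emph{ii}) finite excitation after every switch, which must survive filtering and exceed a chosen threshold, and \emph{iii}) that the solution does not escape while data are collected. The transient during that period and the control effort are not estimated.

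For linear plants, global exponential stability was later obtained in \cite{GL2}, still with excitation after every switch, and parameters generated by known exosystems were handled in \cite{GL3}. The scheme of \cite{PBB} needs no dwell time, but it uses the switching signal and the control matrices. Excitation requirements are removed or weakened in \cite{KKK,WBW} for constant parameters. Exponential regulation with time-varying parameters is achieved in \cite{Ye} when the unknown control direction is fixed. A varying direction is allowed by extremum seeking \cite{SK,AP}, which gives practical stability by means of a sufficiently fast dither. The method closest to ours is Miller's periodic controller \cite{Miller}, which estimates the ideal input by probing and then applies it. It gives approximate tracking for rapidly varying linear plants, with a period chosen from prior bounds on the uncertainty and on its rate of variation. All these ways of handling an unknown control direction rely on some regularity of $B$ in time.

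Here the parameters are only measurable. We assume matching, exact state measurement, and that the parameters and the reference do not depend on the controller's random numbers. The contribution is as follows, and C1--C3 hold almost surely.
\begin{enumerate}
\item[\textbf{C1}] For locally bounded parameters and reference, the solution is global and obeys a prescribed exponential bound on the whole time axis. None of \emph{i})--\emph{iii}) is assumed, and there is no rank condition on $B$.
\item[\textbf{C2}] For bounded parameters and reference, the effort $\int\|u\|dt$ exceeds that of the ideal law by at most a finite amount. If they are also uniformly piecewise Lipschitz with a dwell time, then $u$ is bounded and the same holds for $\int\|u\|^qdt$, $q\ge1$.
\item[\textbf{C3}] A separate estimator yields the conclusions of \cite[Theorem 1]{GL} on every interval of constancy on which the regressor is finitely exciting. For controllable modes and analytic, linearly independent basis functions, they hold from the switching instant on, with no excitation assumption.
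\item[\textbf{C4}] Consider controllers whose input has locally bounded variation for every measurable switching signal. No deterministic one achieves tracking for all such signals, and no randomized one does so with bounded $\int_t^{t+1}\|u\|^q$ for any $q>1$.
\end{enumerate}

The controller is a Monte Carlo quadrature of the ideal law. A random instant is almost surely a Lebesgue point of the parameters. We show that the plant's response at that instant can be identified, with high probability, by finitely many input changes, although the time scale of the parameters is unknown. A suitable input can then be delivered before that response changes.

Several ingredients are borrowed. Direct estimation of the ideal input is due to \cite{Miller}, and retuning a controller when the error reaches a threshold follows \cite{MD}. Keeping a guess until it is refuted is identification in the limit \cite{Gold}, and testing a matrix on one random vector is Freivalds' device \cite{Fr}. Predicting a future average from a past one at a random dyadic scale comes from \cite{Dr,QV}. The estimator is an exact batch identifier in the spirit of \cite{GL,KKK}, and the excitation argument is akin to the construction of universal inputs \cite{Su}. The proof of the second negative result was suggested by the diagonal argument of \cite{KS}.

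Section II states the problem. Section III gives the controller and the main theorem. Section IV establishes the limits on a scalar example, and Section V concludes. All proofs are in the Appendix.

\subsection{Definitions}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf e_1,\dots,\mathbf e_m$ for the standard basis of $\R^m$, and $B^\dagger$ for the Moore--Penrose inverse. For $w\in\R^m$ we put $\bar w=[w\T\;1]\T$.

\begin{definition}
A signal $\Phi$ is finitely exciting ($\Phi\in\mathrm{FE}$) over $[a,t]$ if $\int_a^t\Phi\Phi\T dt'$ is positive definite.
\end{definition}

\begin{definition}
An instant $\tau$ is a Lebesgue point of $F$ if $\int_{\tau-\delta}^{\tau+\delta}\|F(t)-F(\tau)\|dt=o(\delta)$ as $\delta\to0$. The one-sided averages of $F$ at $\tau$ are
\[
F_-(\delta)=\frac1\delta\int_{\tau-\delta}^{\tau}F\,dt,\qquad F_+(\delta)=\frac1\delta\int_{\tau}^{\tau+\delta}F\,dt .
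\]
\end{definition}

We use two classical facts. Almost every instant is a Lebesgue point of a locally integrable function. A martingale $M_K$ satisfies Doob's inequality $\E\sup_K\|M_K\|^2\le4\sup_K\E\|M_K\|^2$.

\section{Problem Statement}
For $t\ge0$ the plant and the reference model are
\begin{align}
\dot x&=A(t)x+B(t)\big(u+\vartheta\T(t)\Psi(x)\big)=\Theta\T(t)\Phi(t),\label{plant}\\
\dot x_{ref}&=A_{ref}x_{ref}+B_{ref}r(t),\label{model}
\end{align}
where $x,x_{ref}\in\R^n$, $u,r\in\R^m$, $\Phi=[x\T\;u\T\;\Psi\T(x)]\T$ and $\Theta\T=[A\;\;B\;\;B\vartheta\T]$. The map $\Psi:\R^n\to\R^p$ is locally Lipschitz, $A_{ref}$ is Hurwitz, and $x$ is measured continuously and without noise. The functions $A$, $B$, $\vartheta$ are unknown.

\begin{assumption}
For every $t$ there are matrices $K^x(t)$, $K^r(t)$ with $A(t)+B(t)K^x(t)=A_{ref}$ and $B(t)K^r(t)=B_{ref}$.
\end{assumption}

\begin{assumption}
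The functions $B$, $\theta=[K^x\;K^r\;\vartheta\T]\T$ and $r$ are measurable and locally bounded. They are fixed functions of time, which do not depend on the random numbers used by the controller.
\end{assumption}

We speak of the \emph{bounded case} when $B$, $\theta$ and $r$ are bounded on $[0,\infty)$. The bounds are never known. In \cite{GL} the parameters are constant on intervals $[t_i^+,t_{i+1}^+)$ whose lengths are bounded below.

The ideal law is $u^*(t,x)=K^x(t)x+K^r(t)r(t)-\vartheta\T(t)\Psi(x)$. The error $e_{ref}=x-x_{ref}$ satisfies
\begin{equation}\label{err}
\dot e_{ref}=A_{ref}e_{ref}+B(t)\big(u-u^*(t,x)\big).
\end{equation}
Under the ideal law, the state and the input would be
\[
x^\circ(t)=x_{ref}(t)+e^{A_{ref}t}e_{ref}(0),\qquad u^\circ(t)=u^*(t,x^\circ(t)).
\]
The controller can compute $x^\circ$ but not $u^\circ$. If $B$ is rank deficient, then $\theta$ is not unique. Any choice that satisfies the hypotheses may be used below, including the least-norm one, $B^\dagger B\theta\T$.

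\emph{\textbf{Goal.}} Let $\varepsilon>0$, and let $\lambda>0$ be such that $H=A_{ref}+\lambda I$ is Hurwitz. We seek a controller that ensures
\begin{equation}\label{goal1}
\|x(t)-x^\circ(t)\|\le\varepsilon e^{-\lambda t}\qquad\forall t\ge0
\end{equation}
and, in the bounded case, with $q=1$ and some finite $c$,
\begin{equation}\label{goal2}
\int_{t_a}^{t_b}\|u\|^qdt\le\int_{t_a}^{t_b}\|u^\circ\|^qdt+c\,e^{-\lambda t_a}\qquad\forall\,t_b\ge t_a\ge0 .
\end{equation}

\section{Main Result}
The controller uses two measured signals,
\[
y(t)=e_{ref}(t)-\int_0^tA_{ref}e_{ref}\,dt',\qquad z(t)=e^{\lambda t}\big(x(t)-x^\circ(t)\big).
\]
By \eqref{err},
\begin{equation}\label{yz}
\dot y=B(u-u^*),\qquad \dot z=Hz+e^{\lambda t}\dot y,\qquad z(0)=0.
\end{equation}
Choose $P\ge I$ with $H\T P+PH\le0$. Put $\|z\|_P=(z\T Pz)^{1/2}$ and $\rho_\ell=\varepsilon(1-2^{-\ell-1})$ for $\ell\ge0$.

\emph{Stages and cells.} The controller passes through stages $\ell=1,2,\dots$, each of which consists of consecutive cells. A cell that starts at time $s$ in stage $\ell$ occupies $[s,s+h)$, where
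\begin{equation}\label{scales}
\nu=4^{-\ell}e^{-2\lambda s},\qquad h=\nu^5,\qquad \delta_j=2^{-j}\nu h\quad(j\ge0).
\end{equation}
As soon as $\|z\|_P$ reaches $\rho_\ell$, the current cell is interrupted and stage $\ell+1$ begins. At the start of each cell three fresh, independent, uniformly distributed variables are drawn:
\[
\tau\in[s+\delta_0,\;s+h-\delta_0],\qquad \zeta\in[-1,1]^m,\qquad \kappa\in\{1,\dots,\lceil\nu^{-2}\rceil\}.
\]
The input in the cell is
\begin{equation}\label{law}
u(t)=w(t)+\nu^4d(t),\qquad d(t)=\sum_{i\ge1}2^{-i}e^{-|t-\varsigma_i|}\,\mathbf e_{j(i)} .
\end{equation}
Here the $\varsigma_i$ are fixed distinct numbers such that $\{\varsigma_i:j(i)=j\}$ is dense in $[0,\infty)$ for each $j=1,\dots,m$. The dither $d$ is Lipschitz and $\|d\|\le1$. It serves only to generate excitation. The signal $w$ is piecewise constant. Outside the probing and the pulse described next, $w$ equals the \emph{base value} of the cell, which is zero in the first cell of a stage. Note that
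\begin{equation}\label{G}
\dot y=G(t)\bar w,\qquad G(t)=B(t)\big[\,I\;\;\;\nu^4d(t)-u^*(t,x(t))\,\big].
\end{equation}

\emph{Probing.} The interval $[\tau-\delta_0,\tau)$ is used for rounds, the first of which has index $j=0$. A round with index $j$ has two steps.
\begin{enumerate}
\item Split $[\tau-\delta_j,\tau-\delta_j/2)$ into $m+1$ equal parts and apply $w=\mathbf e_1,\dots,\mathbf e_m,0$ on them. Let $g_1,\dots,g_m,g_0$ be the increments of $y$ over these parts, divided by their length. Put $\hat G=[g_1-g_0\;\cdots\;g_m-g_0\;\;g_0]$.
\item Apply $w=\zeta$. Reject $\hat G$ at the first $t<\tau$ at which
\begin{equation}\label{test}
\max_{t'\in[\tau-\delta_j/2,\;t]}\Big\{\big\|y(t)-y(t')-(t-t')\hat G\bar\zeta\big\|-\nu^4(\tau-t')\Big\}\ge0 .
\end{equation}
In that case the next round has the least index $j'$ with $\tau-\delta_{j'}>t$, and $w=\zeta$ is kept until it starts.
\end{enumerate}
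An estimate that is not rejected before $\tau$ is accepted. From now on $\hat G$ denotes the accepted estimate, and $\hat\delta$ denotes the value $\delta_j$ of its round.

\emph{Delivery.} At time $\tau$ the controller computes
\begin{equation}\label{v}
v=\operatorname*{argmin}_{v'\in\R^m}\big\{\|v'\|+\nu^{-1}\|\hat G\bar v'\|\big\},\qquad \Delta=2^{-\kappa}\hat\delta ,
\end{equation}
taking the minimizer of least norm if there are several. There are two kinds of cells.
\begin{itemize}
\item If $\|z(s)\|_P\le\rho_0$, the cell is \emph{regular}. There is no pulse, and $v$ is the base value of the next cell of the stage.
\item Otherwise the cell is \emph{impulsive}. The pulse $w=hv/\Delta$ is applied on $[\tau,\tau+\Delta)$, and the next base value is zero.
\end{itemize}

Assumptions 1 and 2 are in force in all the propositions.

\begin{proposition}\label{p1}
Almost surely, every cell contains finitely many rounds.
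\end{proposition}

The next two propositions concern one cell in the bounded case. In them the cell is imagined to run to its end, even if $\rho_\ell$ is reached, and probabilities are conditional on the history up to its start $s$. The letter $C$ denotes deterministic constants. They may depend on the plant, the reference, the initial states and the design constants, but not on $\ell$, $s$ or the history. Put
\[
u^0(t)=u^*(t,x(s)),\qquad G^0(t)=B(t)\big[\,I\;\;\;-u^0(t)\,\big].
\]

\begin{proposition}\label{p2}
In the bounded case there is a deterministic $\nu_*>0$ such that every cell with $\nu\le\nu_*$ satisfies
\begin{equation}\label{crude}
\|v\|\le C/\nu,\qquad \int_s^{s+h}\|u\|dt\le C\nu^4,\qquad \|G(t)-G^0(t)\|\le C\nu^4\ \text{ on the cell}.
\end{equation}
Moreover, with probability at least $1-C\nu^2$,
\begin{equation}\label{good}
\|\hat G-G^0(\tau)\|\le C\nu^2,\qquad \|G^0_-(\delta)-G^0(\tau)\|\le\nu^2\quad\forall\delta\in(0,\hat\delta/2].
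\end{equation}
\end{proposition}

The constants do not involve the speed at which the averages converge at $\tau$, which can be arbitrarily low. The next proposition says that, on average, the pulse has almost the effect of the ideal input over the whole cell and costs hardly more.

\begin{proposition}\label{p3}
Under the conditions of Proposition \ref{p2}, define, for a cell of either kind,
\[
\chi=hB_+(\Delta)v-\int_s^{s+h}Bu^0dt,\qquad \psi=h\|v\|-\int_s^{s+h}\|u^0\|dt .
\]
Then $\|\chi\|+|\psi|\le Ch/\nu$, $\;\|\E\chi\|\le C\nu h$ and $\E\psi\le C\nu h$.
\end{proposition}

\emph{Parameter estimation.} Call $t$ \emph{informative} if there are $a\in[0,t)$ and a matrix $\check\Theta$ such that $\Phi\in\mathrm{FE}$ over $[a,t]$ and
\begin{equation}\label{fit}
x(t')-x(a)=\check\Theta\T\int_a^{t'}\Phi\,dt''\qquad\forall t'\in[a,t].
\end{equation}
Any two such windows are nested, and the smaller one is exciting. Hence $\check\Theta\T=[\check A\;\check B\;\check D]$ is determined by $t$. Put $\check\theta\T=\check B^\dagger[A_{ref}-\check A\;\;\;B_{ref}\;\;\;\check D]$. With $\gamma>0$, the adaptive law is
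\begin{equation}\label{adapt}
\dot{\hat\theta}=-\gamma\,\frac{\hat\theta-\check\theta}{1+\|\hat\theta-\check\theta\|}\ \text{ at informative instants},\qquad \dot{\hat\theta}=0\ \text{ otherwise}.
\end{equation}

\begin{proposition}\label{p4}
Let $\Psi$ be real analytic on $\R^n$, and let the functions $x_1,\dots,x_n,\Psi_1,\dots,\Psi_p$ be linearly independent. If $A,B,\vartheta$ are constant on an interval and $(A,B)$ is controllable there, then under \eqref{law} $\Phi\in\mathrm{FE}$ over each of its subintervals of positive length.
\end{proposition}

If $A,B,\vartheta$ are constant on $[t_i^+,t_{i+1}^+)$, let $\theta_i$ be the least-norm ideal parameter there. It is the only ideal parameter when $B$ has full column rank. On this interval put $\tilde\theta_i=\hat\theta-\theta_i$ and $\xi=[e_{ref}\T\;\;\mathrm{vec}\T(\tilde\theta_i)]\T$.

\begin{theorem}\label{t1}
Let Assumptions 1 and 2 hold. For any initial conditions, the system \eqref{plant}, \eqref{model} with the controller \eqref{scales}--\eqref{v} and the estimator \eqref{adapt} has the following properties with probability one.
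\begin{enumerate}
\item The solution exists on $[0,\infty)$ and satisfies \eqref{goal1}. On every bounded interval, $u$ consists of finitely many Lipschitz pieces.
\item In the bounded case, \eqref{goal2} holds with $q=1$ and a finite random $c$.
\item In the bounded case, suppose that $B,\theta,r$ are Lipschitz, with a common constant, on intervals $[t_i^+,t_{i+1}^+)$ that partition $[0,\infty)$, and that $\sum_ie^{-\lambda t_i^+}<\infty$. Then $u$ is bounded, and \eqref{goal2} holds for each $q\ge1$ with a finite random $c$.
\item Suppose that $A,B,\vartheta$ are constant on some interval $[t_i^+,t_{i+1}^+)$ and that $\Phi\in\mathrm{FE}$ over its subinterval $[t_i^+,t_i^++T_i]$. Then $\xi$ is bounded on that subinterval. On $[t_i^++T_i,t_{i+1}^+)$ the modulus of every entry of $\tilde\theta_i$ is nonincreasing, and for some finite $c_1$
\[
\|\xi(t)\|\le c_1e^{-c_2(t-t_i^+-T_i)},\qquad c_2=\min\{\lambda,\gamma\}.
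\]
\item If the hypotheses of Proposition \ref{p4} hold on $[t_i^+,t_{i+1}^+)$, then the conclusions of statement 4 hold with $T_i=0$ and no excitation assumption. In the bounded case, if consecutive intervals $i=0,1,\dots$ of this kind cover $[0,\infty)$, then $c_1$ can be chosen independently of $i$.
\end{enumerate}
\end{theorem}

\emph{The four propositions and the theorem are proved in the Appendix.}

\begin{remark}
Statement 4 contains the three conclusions of \cite[Theorem 1]{GL}. Its constants may depend on $i$, as they do in the proof given there. The control law is different: the estimate $\hat\theta$ is an output of the scheme and is not fed back. The summability condition of statement 3 holds for any dwell time or average dwell time. It also allows the number of switches before time $t$ to grow like $e^{\lambda't}$ with $\lambda'<\lambda$.
\end{remark}

\begin{remark}
Only the estimator uses $\Psi$, so statements 1--3 hold for unknown basis functions. A matched disturbance is covered by including a constant entry in $\Psi$.
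\end{remark}

\begin{remark}
The theorem describes what exact measurements make possible. The test \eqref{test} resolves arbitrarily short time scales, the cells shrink exponentially, and \eqref{fit} uses stored data and an exact equality. Robustness to measurement noise or actuator limits is not claimed.
\end{remark}

\section{Analytical Example}
Randomization and pulses are forced by the problem. To see this, consider the scalar plant with two modes
\begin{equation}\label{ex}
\dot x=-x+b(t)u,\qquad b(t)\in\{-1,1\},\qquad x(0)=0,
\end{equation}
with $A_{ref}=-1$, $B_{ref}=1$ and $r\equiv x_{ref}\equiv1$. This is an instance of the bounded case, and $u^\circ=b$. Tracking means that $x(t)\to1$.

Call a controller, possibly randomized, \emph{admissible} if it has two properties.
\begin{itemize}
\item For every measurable $b$, its input is a measurable process that is almost surely right-continuous and of bounded variation on bounded intervals.
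\item If two signals $b$ agree on $[0,t)$, then the corresponding inputs almost surely agree on $[0,t)$.
\end{itemize}
Such a controller may even know the past of $b$. The controller of Section III is admissible by Theorem \ref{t1}.

\begin{theorem}\label{t2}
The following statements hold for the plant \eqref{ex}. In both, the signal $b$ has finitely many switches on every bounded interval.
\begin{enumerate}
\item For every deterministic admissible controller and every $\epsilon_0>0$, there is $b$ such that $|x(t)|\le\epsilon_0$ for all $t\ge0$.
\item For every admissible controller and every sequence $L_k\ge1$, there is $b$ such that, almost surely on the event $\{x(t)\to1\}$,
\[
\liminf_{k\to\infty}\int_k^{k+1}|u|\,\mathbf 1_{\{|u|>L_k\}}\,dt\ge1 .
\]
\end{enumerate}
\end{theorem}

\emph{The proof is in the Appendix.}

Thus a deterministic admissible controller cannot guarantee even to move the state. A randomized one that tracks must, for some $b$, deliver asymptotically the whole ideal effort at amplitudes above any levels prescribed in advance. Taking $L_k=k$ gives $\int_k^{k+1}|u|^qdt\to\infty$ for all $q>1$. Consequently, in statement 2 of Theorem \ref{t1} the exponent $q=1$ cannot be raised, and the factor $1$ in front of the ideal effort cannot be lowered.

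The proof uses admissibility for signals whose switching instants have one accumulation point. It says nothing about controllers that are required to be well defined only when switches do not accumulate.

\section{Conclusion}
For matched plants with exact state measurement, exponential model following needs no dwell time, excitation or rank condition, provided that the parameters do not react to the controller's random numbers. For bounded measurable parameters and reference, ignorance of the plant almost surely costs only a finite amount of effort over the infinite horizon. Within the admissible class, this requires randomization and pulses. The accuracy attainable with noisy measurements under intermediate regularity assumptions remains to be determined.

\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

Between events, the closed loop is a Carath\'eodory equation that is locally Lipschitz in $x$. By construction $\|z\|\le\|z\|_P\le\rho_\ell<\varepsilon$ in stage $\ell$. Hence \eqref{goal1} holds as long as the solution is defined, and existence can fail only through an accumulation of rounds or of stages. All variables are obtained from the random draws by solving differential equations, taking first hitting times of closed sets and solving \eqref{v}, so they are measurable. We write $O(\cdot)$ for bounds with a constant of type $C$.

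\medskip
\noindent{\it Proof of Proposition \ref{p1}.}
Given the history, $\tau$ has a density. It is therefore almost surely a Lebesgue point of $B$, $\theta$ and $r$. Suppose that there are infinitely many rounds. Then the cell is not interrupted before $\tau$, and $x$ and $u$ are bounded on $[s,\tau)$. Thus $x$ has a limit at $\tau$. Since $d$ and $\Psi$ are continuous, \eqref{G} gives a matrix $G_*$ with
\[
\int_{\tau-\delta}^\tau\|G-G_*\|dt=o(\delta).
\]
Consequently the estimate $\hat G_j$ of the round with index $j$ tends to $G_*$. The norm in \eqref{test} is at most
\[
\|\bar\zeta\|\Big(\int_{t'}^\tau\|G-G_*\|dt+(\tau-t')\|\hat G_j-G_*\|\Big).
\]
For large $j$ this is less than $\nu^4(\tau-t')$ for all $t'\in[\tau-\delta_j/2,\tau)$. Such an estimate is never rejected, which is a contradiction. \hfill$\blacksquare$

\medskip
\noindent{\it Proof of Proposition \ref{p2}.}
Let $\mathcal K$ be a closed ball that contains the $(\varepsilon+1)$-neighbourhood of the bounded trajectory $x^\circ$. On $\mathcal K$ the function $u^*$ is bounded and Lipschitz in $x$, uniformly in $t$.

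While $x\in\mathcal K$ we have $\|G\|\le C$, and hence $\|\hat G\|\le C$. Comparison with $v'=0$ in \eqref{v} gives $\|v\|\le C/\nu$. The base value obeys the same bound, because it is zero or was computed in a completed cell with a larger $\nu$. So the integral of $\|u\|$ over the cell is at most $Ch/\nu=C\nu^4$. From $\dot x=A_{ref}x+B_{ref}r+B(u-u^*)$ we get $\|x(t)-x(s)\|\le C\nu^4$. For small $\nu_*$ this is less than $1$, so $x$ cannot leave $\mathcal K$ during the cell. This proves \eqref{crude}. It also shows that the proof of Proposition \ref{p1} applies to the uninterrupted cell.

Next, for a fixed $D\in\R^{n\times(m+1)}$, $D\ne0$, and $\alpha>0$,
\begin{equation}\label{anti}
\Prob\big(\|D\bar\zeta\|\le\alpha\big)\le C\alpha/\|D\|.
\end{equation}
Indeed, take a row $[a\T\;a_0]$ of $D$ with norm at least $\|D\|/\sqrt n$. If $|a_0|>2\sum_{i=1}^m|a_i|$, then $|a\T\zeta+a_0|\ge|a_0|/2\ge\|D\|/C$ for every $\zeta$, which implies \eqref{anti}. Otherwise $|a_i|\ge\|D\|/C$ for some $i\ge1$. Given the other entries of $\zeta$, the probability is then at most $\alpha/|a_i|$.

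Now condition also on $\tau$, which is almost surely a Lebesgue point of $G^0$. Put $D(\delta)=G^0_-(\delta)-G^0(\tau)$. This function is continuous and tends to zero with $\delta$. Let $\delta_*\in(0,\delta_0]$ be the largest number such that $\|D\|\le\nu^2$ on $(0,\delta_*]$. Let $\hat G^0_j$ be the estimate that a round with index $j$ would produce if $\dot y=G^0\bar w$. The objects $D(\cdot)$, $\delta_*$ and $\hat G_j^0$ do not depend on $\zeta$. By \eqref{crude}, $\|\hat G-\hat G^0_j\|\le C\nu^4$ when $\hat\delta=\delta_j$.

The accepted estimate violates \eqref{test} for all $t<\tau$. Letting $t\to\tau$ with $t'=\tau-\delta$ and using \eqref{crude}, we obtain $\|(G^0_-(\delta)-\hat G)\bar\zeta\|\le C\nu^4$ for $0<\delta\le\hat\delta/2$. Letting $\delta\to0$ and subtracting gives
\begin{equation}\label{pass}
\|(\hat G-G^0(\tau))\bar\zeta\|\le C\nu^4,\qquad \|D(\delta)\bar\zeta\|\le C\nu^4\quad\forall\delta\in(0,\hat\delta/2].
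\end{equation}
We distinguish three cases.

\emph{Case $\hat\delta\ge2\delta_*$.} Then $\delta_*<\delta_0$, so $\|D(\delta_*)\|=\nu^2$. By \eqref{pass}, $\|D(\delta_*)\bar\zeta\|\le C\nu^4$. By \eqref{anti} this case has probability at most $C\nu^2$. In the other two cases, the second inequality of \eqref{good} holds by the definition of $\delta_*$.

\emph{Case $\delta_*<\hat\delta<2\delta_*$.} At most one $j$ has $\delta_j\in(\delta_*,2\delta_*)$, and it does not depend on $\zeta$. Put $D'=\hat G_j^0-G^0(\tau)$. If $\|D'\|\le\nu^2$, the first inequality of \eqref{good} holds. If $\|D'\|>\nu^2$, then \eqref{pass} gives $\|D'\bar\zeta\|\le C\nu^4$, which has probability at most $C\nu^2$.

\emph{Case $\hat\delta\le\delta_*$.} The integral of $G^0-G^0(\tau)$ over any subinterval of $[\tau-\hat\delta,\tau]$ has norm at most $2\nu^2\hat\delta$. The averages of $G^0$ over the $m+1$ parts of the round are therefore within $4(m+1)\nu^2$ of $G^0(\tau)$. The first inequality of \eqref{good} follows. \hfill$\blacksquare$

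\medskip
\noindent{\it Proof of Proposition \ref{p3}.}
The first bound follows from \eqref{crude}. Let $\mathcal E$ be the event \eqref{good}. Since $G^0(\tau)\bar v'=0$ for $v'=u^0(\tau)$, comparison with this point in \eqref{v} gives, on $\mathcal E$,
\[
\|v\|+\nu^{-1}\|\hat G\bar v\|\le\|u^0(\tau)\|+C\nu .
\]
In particular $\|v\|\le C$ and $\|\hat G\bar v\|\le C\nu$. Hence
\begin{equation}\label{vgood}
\|v\|\le\|u^0(\tau)\|+C\nu,\qquad \|B(\tau)(v-u^0(\tau))\|=\|G^0(\tau)\bar v\|\le C\nu .
\end{equation}
Only the first inequality of \eqref{good} has been used here.

The complement of $\mathcal E$ has probability at most $C\nu^2$. By \eqref{crude}, it contributes $O(\nu)$ to the expectations of $\|v\|$ and of $B_+(\Delta)v$. Also, since $\delta_0=\nu h$, every bounded measurable $F$ satisfies
\begin{equation}\label{mean}
\Big\|\E F(\tau)-\frac1h\int_s^{s+h}F\,dt\Big\|\le C\nu\sup\|F\| .
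\end{equation}
Taking $F=\|u^0\|$ and using \eqref{vgood} gives $\E\psi\le C\nu h$.

To treat $\chi$, set $B$ equal to zero outside the cell and define
\[
S(\tau)=\sum_{j\ge0}\|B_+(\delta_j)-B_-(\delta_j)\|^2,\qquad\tau\in\R .
\]
For the values that the random variable $\tau$ can take, this change of $B$ has no effect. As a function of $\tau$, the difference $B_+(\delta)-B_-(\delta)$ is obtained from $B$ by a Fourier multiplier whose modulus at frequency $\omega$ is
\[
\frac{4\sin^2(\delta\omega/2)}{\delta|\omega|}\le\min\Big\{\delta|\omega|,\ \frac4{\delta|\omega|}\Big\}.
\]
The squares of these bounds, summed over the geometric sequence $\delta=\delta_j$, are bounded uniformly in $\omega$. By Plancherel's theorem, $\int_\R S\,d\tau\le Ch$. The density of $\tau$ is at most $2/h$, so $\E S(\tau)\le C$.

The pair $(\tau,\zeta)$ determines $\hat\delta$. Given this pair, $\Delta$ is uniformly distributed over at least $\nu^{-2}$ of the numbers $\delta_j$. Therefore
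\[
\E\|B_+(\Delta)-B_-(\Delta)\|^2\le\nu^2\,\E S(\tau)\le C\nu^2 .
\]
On $\mathcal E$ we have $\|B_-(\Delta)-B(\tau)\|\le\nu^2$, because $\Delta\le\hat\delta/2$. Together with \eqref{vgood}, this gives on $\mathcal E$
\[
\|B_+(\Delta)v-B(\tau)u^0(\tau)\|\le C\|B_+(\Delta)-B_-(\Delta)\|+C\nu .
\]
Hence $\E\|B_+(\Delta)v-B(\tau)u^0(\tau)\|\le C\nu$. Now \eqref{mean} with $F=Bu^0$ yields $\|\E\chi\|\le C\nu h$. \hfill$\blacksquare$

\medskip
\noindent{\it Proof of Proposition \ref{p4}.}
It suffices to consider an open interval $J$ on which $w$ and $\nu$ are constant. On $J$ the state is continuously differentiable. Let $\mathcal I$ be the set of real analytic functions on $\R^n$ that vanish at $x(t)$ for all $t\in J$.

We first claim that, if $\alpha,\beta_1,\dots,\beta_m$ are analytic and $\alpha(x)+\sum_j\beta_j(x)u_j=0$ on $J$, then all of them belong to $\mathcal I$. By dominated convergence, the one-sided derivatives of $d$ can be computed term by term. At $\varsigma_i$ they differ by $2^{1-i}\mathbf e_{j(i)}$. Comparing the one-sided derivatives of the identity at $\varsigma_i\in J$ gives $\beta_{j(i)}(x(\varsigma_i))=0$. Density and continuity give $\beta_j\in\mathcal I$ for each $j$, and then $\alpha\in\mathcal I$.

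Let $\phi\in\mathcal I$. Differentiation gives $\nabla\phi\T(Ax+B\vartheta\T\Psi+Bu)=0$ on $J$. By the claim, $\nabla\phi\T B\mathbf e_j\in\mathcal I$ for each $j$, and consequently $\nabla\phi\T Ax\in\mathcal I$. So $\mathcal I$ is invariant under the directional derivatives $\partial_{B\mathbf e_j}$ and under $\mathcal L=(Ax)\T\nabla$. For a constant vector $a$ we have $\partial_a\mathcal L-\mathcal L\partial_a=\partial_{Aa}$. By controllability, $\mathcal I$ is invariant under all partial derivatives. Every element of $\mathcal I$ thus has a zero Taylor series at $x(t)$, and $\mathcal I=\{0\}$.

If $\Phi\notin\mathrm{FE}$ over $J$, then $a_1\T x+a_2\T u+a_3\T\Psi(x)=0$ on $J$ for some $(a_1,a_2,a_3)\ne0$. The claim gives $a_2=0$ and $a_1\T x+a_3\T\Psi(x)\equiv0$ on $\R^n$. This contradicts linear independence. \hfill$\blacksquare$

\medskip
\noindent{\it Proof of Theorem \ref{t1}.}
We begin with the bounded case.

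\emph{Step 1: sums over a stage.} Fix $\ell$ and condition on the history up to the start $s_0$ of stage $\ell$, assuming that it is reached. The planned cells are then determined: $s_{k+1}=s_k+h_k$, with $\nu_k$ and $h_k$ given by \eqref{scales}. We have $s_k\to\infty$, because $h$ is bounded below on bounded intervals. Since $h_k\le1$, we have $\sum_kh_ke^{-\lambda s_k}\le e^\lambda/\lambda$. Hence
\begin{equation}\label{sums}
\sum_ke^{\lambda s_k}\nu_kh_k\le C4^{-\ell},\qquad \sum_ke^{2\lambda s_k}\frac{h_k^2}{\nu_k^2}=\sum_ke^{2\lambda s_k}\nu_k^3h_k\le C4^{-3\ell}.
\end{equation}
Let $\chi_k,\psi_k$ be the variables of Proposition \ref{p3} for the uninterrupted cell $k$. Set them to zero if $\nu_k>\nu_*$ or if the stage has ended by time $s_k$. Let $\E_k$ be the expectation given all the draws of the earlier cells. Then
\[
M_K=\sum_{k<K}e^{\lambda s_k}\big[(\chi_k,\psi_k)-\E_k(\chi_k,\psi_k)\big]
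\]
is a martingale. Put $R_\ell=\sup_K\|M_K\|$. Proposition \ref{p3}, \eqref{sums} and Doob's inequality give $\E R_\ell^2\le C4^{-3\ell}$. Thus $R_\ell$ is almost surely finite, and
\begin{equation}\label{tail}
\Prob(R_\ell>4^{-\ell})\le C4^{-\ell}.
\end{equation}
By Proposition \ref{p3} and \eqref{sums}, for all $k_1\le k_2$,
\begin{equation}\label{blocks}
\Big\|\sum_{k=k_1}^{k_2}e^{\lambda s_k}\chi_k\Big\|\le2R_\ell+C4^{-\ell},\qquad \sum_{k=k_1}^{k_2}e^{\lambda s_k}\psi_k\le2R_\ell+C4^{-\ell}.
\end{equation}

\emph{Step 2: statement 1.} Put $Y(t)=\int_0^te^{\lambda t'}\dot y\,dt'$. Integration by parts in \eqref{yz} gives, for $a\le t$,
\begin{equation}\label{parts}
z(t)=e^{H(t-a)}z(a)+Y(t)-Y(a)+\int_a^tHe^{H(t-t')}\big(Y(t')-Y(a)\big)dt' .
\end{equation}
Let $4^{-\ell}\le\nu_*$. By \eqref{crude}, the variation of $y$ over cell $k$ is at most $C\nu_k^4$, so that of $Y$ is at most $C4^{-\ell}$.

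Consider a completed impulsive cell with zero base value. Its pulse adds $h_kB_+(\Delta)v$ to $y$. Probing adds $O(\nu_kh_k)$. By \eqref{crude}, the last column of $G$ adds $-\int Bu^0dt+O(\nu_k^4h_k)$. Replacing $e^{\lambda t}$ by $e^{\lambda s_k}$ within the cell causes an error $e^{\lambda s_k}O(h_k\nu_k^4)$. Therefore
\begin{equation}\label{incr}
Y(s_{k+1})-Y(s_k)=e^{\lambda s_k}\big(\chi_k+O(\nu_kh_k)\big).
\end{equation}

Suppose that stage $\ell$ ends at time $t$. Let $a$ be the start of its last regular cell, or $a=s_0$ if there is none. In both cases $\|z(a)\|_P\le\rho_{\ell-1}$. Every cell between $a$ and $t$, except possibly the first two and the last, is completed, is impulsive and has zero base value. From \eqref{sums}, \eqref{blocks} and \eqref{incr},
\[
\sup_{a\le t'\le t}\|Y(t')-Y(a)\|\le2R_\ell+C4^{-\ell}.
\]
The matrix $H$ is Hurwitz, and $e^{H(t-a)}$ does not increase $\|\cdot\|_P$. So \eqref{parts} implies
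\[
\varepsilon2^{-\ell-1}=\rho_\ell-\rho_{\ell-1}\le C(R_\ell+4^{-\ell}).
\]
For large $\ell$ this forces $R_\ell>4^{-\ell}$. By \eqref{tail}, the probability that stage $\ell$ is reached and ends tends to zero as $\ell\to\infty$. Thus there is almost surely a last stage. Together with Proposition \ref{p1}, this proves statement 1 in the bounded case.

In general, fix $N\in\mathbb N$ and freeze the parameters and $r$ at their values at time $N$. The modified plant belongs to the bounded case, and by causality the two closed loops agree on $[0,N]$. Intersecting the resulting events over $N$ proves statement 1.

\emph{Step 3: statement 2.} Work in the last stage, and denote the quantities of cell $k$ by $v_k$, $\tau_k$, $u_k^0$. By \eqref{goal1}, on cell $k$ we have $\|x(s_k)-x^\circ(t)\|\le\varepsilon e^{-\lambda s_k}+Ch_k$, and hence
\begin{equation}\label{close}
\|u^0_k(t)-u^\circ(t)\|\le Ce^{-\lambda s_k}.
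\end{equation}
Each $v_k$ is delivered exactly once, as a pulse in cell $k$ or as the base value of cell $k+1$. Since $h_{k+1}\le h_k$, it adds at most $h_k\|v_k\|$ to $\int\|u\|dt$. Probing and dither in cell $k$ add at most $C\nu_kh_k$.

Let $k_1,\dots,k_2$ be the cells that meet $[t_a,t_b]$, together with the preceding one. Take $t_a$ so large that they all belong to the last stage and have $\nu_k\le\nu_*$. Then
\[
\int_{t_a}^{t_b}\|u\|dt\le\sum_{k=k_1}^{k_2}\Big(\psi_k+\int_{s_k}^{s_{k+1}}\|u^\circ\|dt+Ch_ke^{-\lambda s_k}\Big).
\]
Summation by parts in \eqref{blocks}, with the decreasing weights $e^{-\lambda s_k}$, gives $\sum\psi_k\le(2R_\ell+C)e^{-\lambda s_{k_1}}$. The last terms sum to at most $Ce^{-\lambda s_{k_1}}$. At most three of the cells are not contained in $[t_a,t_b]$, and the integral of $\|u^\circ\|$ over them is at most $Ch_{k_1}$. Since $s_{k_1}\ge t_a-2$, we obtain \eqref{goal2} with $q=1$ for all large $t_a$. The input is locally bounded, so enlarging $c$ covers the remaining $t_a$.

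\emph{Step 4: statement 3.} In a given stage, $t_i^+$ lies in at most one planned cell $k$. It falls in $[\tau_k-\nu_kh_k,\tau_k]$ with probability at most $2\nu_k\le Ce^{-\lambda t_i^+}$. By the Borel--Cantelli lemma, this almost surely happens finitely often in every stage. Consider the sufficiently late cells of the last stage. In them $G^0$ is Lipschitz on the probing interval, so \eqref{crude} gives $\|\hat G-G^0(\tau)\|\le C\nu^4$. Hence \eqref{vgood} holds, and $\|v_k\|\le C$.

Write $\dot y=\sum_kf_k$. Here $f_k$ collects the term $Bw$ due to the delivery of $v_k$, together with the probing, the dither and the term $-Bu^*$ in cell $k$. The function $f_k$ is supported in cells $k$ and $k+1$, and $\int\|f_k\|dt\le Ch_k$. A delivery by base value lasts $h_k(1+O(\nu_k))$, because $h_{k+1}=h_ke^{-10\lambda h_k}$ and the probing and the pulse in cell $k+1$ take at most $2\nu_kh_k$. If the two cells contain no $t_i^+$, then for either kind of delivery the Lipschitz property and \eqref{vgood} give
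\[
\int f_k\,dt=h_kB(\tau_k)\big(v_k-u_k^0(\tau_k)\big)+O(\nu_kh_k)=O(\nu_kh_k).
\]
For such $k$, $\|\int e^{\lambda t}f_kdt\|\le Ce^{\lambda s_k}\nu_kh_k$. Each $t_i^+$ affects at most two indices $k$, and for them $\int e^{\lambda t}\|f_k\|dt\le Ce^{\lambda s_k}h_k\le Ce^{-\lambda t_i^+}$.

Thus $\sum_k\|\int e^{\lambda t}f_kdt\|<\infty$ and $\int e^{\lambda t}\|f_k\|dt\to0$, so $Y(t)$ converges. By \eqref{parts}, $z(t)\to0$. All late cells are therefore regular, and $u$ is bounded.

Let $q\ge1$, and allow $C$ to depend on $q$. During a late delivery of $v_k$ we have $\|u\|^q\le\|u_k^0(\tau_k)\|^q+C\nu_k$. By \eqref{close}, this delivery and the probing in cell $k$ add at most
\[
\int_{s_k}^{s_{k+1}}\|u^\circ\|^qdt+Ch_ke^{-\lambda s_k}
\]
to $\int\|u\|^qdt$, provided that cell $k$ contains no $t_i^+$. A cell that contains $t_i^+$ adds at most $Ch_k\le Ce^{-\lambda s_k}e^{-\lambda t_i^+}$. Summing as in Step 3 gives \eqref{goal2}.

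\emph{Step 5: statements 4 and 5.} A window in \eqref{fit} remains exciting when $a$ is increased slightly, so $a$ may be taken rational. For fixed $a$, the instants $t$ with an exciting window form an open set. On it, the least-squares solution of \eqref{fit} and its residual are continuous in $t$. Hence the set of informative instants and the function $\check\theta$ are measurable. The right-hand side of \eqref{adapt} is bounded by $\gamma$ and Lipschitz in $\hat\theta$. So $\hat\theta$ is well defined and locally bounded. By \eqref{goal1}, $\|e_{ref}(t)\|\le Ce^{-\lambda t}$, and thus $\xi$ is bounded on $[t_i^+,t_i^++T_i]$.

Every $t\in[t_i^++T_i,t_{i+1}^+)$ is informative, with $a=t_i^+$ and the true $\Theta$. By Assumption 1, $\check\theta=\theta_i$ there, and
\[
\dot{\tilde\theta}_i=-\gamma\,\tilde\theta_i/(1+\|\tilde\theta_i\|).
\]
All entries of $\tilde\theta_i$ are therefore multiplied by a common positive decreasing factor. Moreover, $\|\tilde\theta_i\|e^{\|\tilde\theta_i\|}$ decays exactly at the rate $\gamma$. This proves statement 4.

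Under the hypotheses of Proposition \ref{p4}, every $t\in(t_i^+,t_{i+1}^+)$ is informative with $\check\theta=\theta_i$, so the same argument applies with $T_i=0$. On each such interval $\hat\theta$ moves along a segment towards $\theta_i$. If these intervals cover $[0,\infty)$, then $\|\hat\theta(t)\|\le\max\{\|\hat\theta(0)\|,\sup_i\|\theta_i\|\}$. In the bounded case this gives a common $c_1$. \hfill$\blacksquare$

\medskip
\noindent{\it Proof of Theorem \ref{t2}.}
For $t>0$ let $V(u,t)$ be $|u(0)|$ plus the variation of $u$ on $[0,t)$, and put $V(u,0)=0$. This function is nondecreasing and left-continuous in $t$. Let $\sigma_j(t)=(-1)^{\lfloor jt\rfloor}$. The integral of $\sigma_j$ over any interval is at most $1/j$ in modulus, so integration by parts gives
\begin{equation}\label{wave}
\Big|\int_a^t\sigma_ju\,dt'\Big|\le2V(u,t)/j .
\end{equation}

\emph{Statement 1.} Put $a_0=0$, and suppose that $b$ has been fixed on $[0,a_i)$. By causality this determines $V_i=V(u,a_i)$. Choose $j$ with $2(V_i+1)/j\le\epsilon_02^{-i-3}$, and let $u$ be the input obtained when $b$ is continued by $\sigma_j$. Put
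\[
a'=\max\{t\in[a_i,a_i+1]:V(u,t)\le V_i+1\}.
\]
Choose $a_{i+1}>a'$ with $\int_{a'}^{a_{i+1}}|u|dt\le\epsilon_02^{-i-3}$, and fix $b=\sigma_j$ on $[a_i,a_{i+1})$. By \eqref{wave}, $|\int_{a_i}^tbu\,dt'|\le\epsilon_02^{-i-2}$ for all $t\in[a_i,a_{i+1}]$.

At each step either $a_{i+1}\ge a_i+1$ or $V_{i+1}>V_i+1$. If the $a_i$ had a finite limit, then $V_i\to\infty$. The signal $b$, extended by $1$ beyond that limit, would then contradict admissibility. Hence $a_i\to\infty$, and $U(t)=\int_0^tbu\,dt'$ satisfies $|U|\le\epsilon_0/2$. Since $x(t)=U(t)-\int_0^te^{-(t-t')}U(t')dt'$, we get $|x|\le\epsilon_0$.

\emph{Statement 2.} Let $\mathrm{sat}_k$ be truncation to $[-L_k,L_k]$. It does not increase $V$. Put $b=1$ on $[0,1)$. Given $b$ on $[0,k)$, we shall extend it to $[k,k+1)$, with finitely many switches, so that
\begin{equation}\label{small}
\E\Big|\int_k^{k+1}b\;\mathrm{sat}_k(u)\,dt\Big|\le4/k^2 .
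\end{equation}

Put $\eta=1/(k^2L_k)$ and $a_1=k$. Suppose that $b$ has been fixed on $[0,a_i)$, where $a_i<k+1$. Let $u^j$ be the input obtained when $b$ is continued by $\sigma_j$, and define
\[
\pi(t)=\inf_{K>0}\,\limsup_{j\to\infty}\,\Prob\big(V(u^j,t)>K\big).
\]
This function is nondecreasing, and $\pi(a_i)=0$ by admissibility. Put
\begin{gather*}
a^*=\sup\{t\in[a_i,k+1]:\pi(t)<\eta\},\\
a'=\max\{a_i,\;a^*-\eta2^{-i}\},\qquad a_{i+1}=\min\{k+1,\;a^*+\eta2^{-i}\}.
\end{gather*}
Since $\pi(a')<\eta$, there is $K$ with $\Prob(V(u^j,a')>K)<\eta$ for all large $j$. By \eqref{wave}, for all large $j$,
\begin{equation}\label{piece}
\E\Big|\int_{a_i}^{a_{i+1}}\sigma_j\,\mathrm{sat}_k(u^j)\,dt\Big|\le\frac{2K}j+L_k\eta(a'-a_i)+2L_k\eta2^{-i}\le L_k\eta\,\big(a_{i+1}-a_i+3\cdot2^{-i}\big).
\end{equation}
If $a_{i+1}<k+1$, then $\pi(a_{i+1})\ge\eta$, so infinitely many $j$ also satisfy
\begin{equation}\label{var}
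\Prob\big(V(u^j,a_{i+1})>i\big)\ge\eta/2 .
\end{equation}
Choose $j$ that satisfies \eqref{piece}, and also \eqref{var} if $a_{i+1}<k+1$. Fix $b=\sigma_j$ on $[a_i,a_{i+1})$.

Suppose that $k+1$ is never reached, and extend $b$ by $1$ beyond $\lim a_i$. By causality and \eqref{var}, the corresponding input satisfies $\Prob(V(u,k+1)>i)\ge\eta/2$ for every $i$. This contradicts admissibility. So the construction stops after finitely many steps, and summing \eqref{piece} gives \eqref{small}.

For the resulting $b$ the bounds \eqref{small} are summable in $k$. Hence $\int_k^{k+1}b\;\mathrm{sat}_k(u)\,dt\to0$ almost surely. On the event $\{x(t)\to1\}$,
\[
\int_k^{k+1}bu\,dt=x(k+1)-x(k)+\int_k^{k+1}x\,dt\to1 .
\]
Since $|u-\mathrm{sat}_k(u)|\le|u|\mathbf 1_{\{|u|>L_k\}}$, the statement follows. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{GL} A. Glushchenko and K. Lastochkin, ``Exponentially stable MRAC of MIMO switched systems with matched uncertainty and completely unknown control matrix,'' arXiv:2208.03972, 2022.
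\bibitem{GL2} A. I. Glushchenko and K. A. Lastochkin, ``Exponentially stable adaptive control. Part II. Switched systems,'' \emph{Avtomatika i Telemekhanika}, no. 3, pp. 65--105, 2023.
\bibitem{GL3} A. I. Glushchenko and K. A. Lastochkin, ``Exponentially stable adaptive control. Part III. Time-varying plants,'' \emph{Avtomatika i Telemekhanika}, no. 11, pp. 147--168, 2023.
\bibitem{PBB} P. Patel, S. Basu Roy, and S. Bhasin, ``MRAC with memory for switched linear systems,'' arXiv:2301.12285, 2023.
\bibitem{KKK} I. Karafyllis, M. Kontorinaki, and M. Krstic, ``Adaptive control by regulation-triggered batch least squares,'' \emph{IEEE Trans. Autom. Control}, vol. 65, pp. 2842--2855, 2020.
\bibitem{WBW} J. Wang, S. Baldi, and H. J. van Waarde, ``Bridging model reference adaptive control and data informativity,'' arXiv:2502.21091, 2025.
\bibitem{Ye} H. Ye, H. Wu, K. Zhao, and Y. Song, ``Adaptive control with global exponential stability for parameter-varying nonlinear systems under unknown control gains,'' arXiv:2210.12715, 2022.
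\bibitem{SK} A. Scheinker and M. Krstic, ``Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol. 58, pp. 1107--1122, 2013.
\bibitem{AP} M. Abdelgalil and J. I. Poveda, ``Hybrid minimum-seeking in synergistic Lyapunov functions: Robust global stabilization under unknown control directions,'' arXiv:2408.04882, 2024.
\bibitem{Miller} D. E. Miller, ``A new approach to model reference adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol. 48, pp. 743--757, 2003.
\bibitem{MD} D. E. Miller and E. J. Davison, ``An adaptive controller which provides an arbitrarily good transient and steady-state response,'' \emph{IEEE Trans. Autom. Control}, vol. 36, pp. 68--81, 1991.
\bibitem{Gold} E. M. Gold, ``Language identification in the limit,'' \emph{Information and Control}, vol. 10, pp. 447--474, 1967.
\bibitem{Fr} R. Freivalds, ``Probabilistic machines can use less running time,'' in \emph{Proc. IFIP Congress}, 1977, pp. 839--842.
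\bibitem{Dr} A. Drucker, ``High-confidence predictions under adversarial uncertainty,'' \emph{ACM Trans. Computation Theory}, vol. 5, no. 3, 2013.
\bibitem{QV} M. Qiao and G. Valiant, ``A theory of selective prediction,'' in \emph{Proc. Conference on Learning Theory}, 2019.
\bibitem{Su} H. J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Systems Theory}, vol. 12, pp. 371--393, 1979.
\bibitem{KS} A. Ku\v{c}era and T. A. Slaman, ``Randomness and recursive enumerability,'' \emph{SIAM J. Comput.}, vol. 31, pp. 199--211, 2001.
\end{thebibliography}
\end{document}
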